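# Stable Matchings between a Random Short Side and an Arbitrary Long Side

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ashlagi, Kanoria and Leshno (2017) showed that when all preferences in a marriage market are uniformly random, a single surplus participant decides which side does well. Gonczarowski (2014) found a counterpart in which the long side's preferences are arbitrary, but the short side must know them and collude. We show that a random, truthful short side also wins against arbitrary preferences.

Let $n$ women have independent uniformly random complete preference lists, and let $n+1$ men have *any* fixed complete lists. With high probability, in every stable matching the women's average rank is $(1+o(1))\ln n$ and the men's is at least $(1-o(1))n/\ln n$. The constants are those of the fully random market, and the result extends to every surplus $k\ge1$. With high probability there are at most $n^{O(\ln\ln n)}$ stable matchings, and this is tight for $k=1$. In contrast, near-uniqueness of stable partners does not extend: for every fixed $k$, some lists for the men give a constant expected fraction of the women several stable partners.

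**Keywords:** Matching; Stability; Unbalanced Markets; Semi-Random Models; Tie-Breaking

## 1 Introduction

In the marriage market of Gale and Shapley (1962), each woman ranks the men and each man ranks the women. A matching is *stable* if no woman and man would rather have each other than what it gives them. When the sides have equal size, the men can dictate the outcome of the men-proposing algorithm by having distinct first choices.

Two results indicate that one additional man changes this picture. Ashlagi, Kanoria and Leshno (2017) drew all lists uniformly at random. They proved that in every stable matching the women then get roughly their $(\ln n)$-th choices on average, and the men roughly their $(n/\ln n)$-th. Gonczarowski (2014) allowed the men arbitrary complete lists. He proved that women who know these lists can jointly make any matching that matches all of them the unique stable one, without declaring any man unacceptable. He read both results as saying that the long side's preferences have little influence.

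Neither result says what happens when truthful women face men with structured preferences, such as tiers, neighbourhoods or hierarchies. We answer this question for women with random preferences.

**Theorem 1** (Weaker version of Theorems 2 and 3). *Fix any complete lists for $n+1$ men, and let $n$ women have independent uniformly random complete lists. With probability tending to 1, uniformly over the men's lists:*

1. *In every stable matching, the women's average rank is $(1+o(1))\ln n$.*
2. *In every stable matching, the men's average rank is at least $(1-o(1))\,n/\ln n$.*
3. *There are at most $n^{O(\ln\ln n)}$ stable matchings.*

Thus the men's preferences have no first-order effect on the women's average rank. Moreover, no profile gives the men an asymptotically better average rank than a uniformly random one does. Coordinated lying cannot rescue them either, as long as they report complete lists without seeing the women's (Corollary 1).

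Theorem 1 also applies to allocation by lottery. Suppose that $n$ single-unit goods are assigned to $n+1$ buyers by deferred acceptance, with a separate lottery for each good. Uniform randomness of the short side is then part of the mechanism, whereas the buyers' tastes are outside the designer's control. Gonczarowski observed that with a shortage such lotteries *may* produce any full allocation. Theorem 1 shows that the typical allocation has average rank at least $(1-o(1))n/\ln n$, for every profile of complete lists.

In uniformly random unbalanced markets, almost everyone has a unique stable partner, which suggests transferring estimates from one stable matching to all others. That property is false in our setting (Theorem 6). Our proof rests instead on a determinant inequality that bounds the number of stable matchings. The resulting bound is tight up to the constant in the exponent (Theorem 4). All proofs are in the appendix.

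## 2 Additional Related Work

For the *women-optimal* stable matching, the upper bound on the women's rank follows from Wilson's (1972) coupon-collector argument, which works for any lists of the men. The difficulty lies in the other stable matchings.

Pittel (2017) obtained precise rank estimates for uniformly random unbalanced markets, with better error terms than ours. Cai and Thomas (2022) and Mauras, Prałat and Vetta (2025) gave other proofs of the short-side advantage. Kanoria, Min and Qian (2020) and Potukuchi and Singh (2024) studied incomplete lists. All these results take both sides to be random.

Ashlagi, Braverman and Zhao (2023) described welfare in logit markets with bounded weight ratios, also using a union bound over stable matchings. Wang (2026) showed that correlated preferences can remove the short-side advantage. Ashlagi and Nikzad (2020) analysed separate lotteries for students with random preferences. In the continuum model of Azevedo and Leshno (2016), the analogue of our key estimate is immediate, because with separate lotteries the unassigned fraction is the product of the rejection probabilities.

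Arbitrary preferences on one side appear in Immorlica and Mahdian (2005), where the other side has short lists. They also appear in Gimbert, Mathieu and Mauras (2019), whose results give at most $n(1+\ln n)$ stable pairs in expectation in the balanced version of our model.

We use several classical ideas: rotations (see Gusfield and Irving, 1989), the rejection chains of McVitie and Wilson (1971), and the description of stable partners as records by Knuth, Motwani and Pittel (1990). Kobayashi and Matsui (2009) used a related graph of suitors to decide which matchings can be forced.

## 3 Model and Preliminaries

There is a set $W$ of $n$ women and a set $M$ of $N=n+k$ men, where $k\ge1$ unless stated otherwise. All lists are strict and complete. The men's lists are fixed, and the women's are independent and uniformly random. A *matching* assigns a distinct man to every woman.

**Definition 1** (Ranks). $R_W(\mu)$ is the average, over women, of the position of a woman's partner on her list. $R_M(\mu)$ is the corresponding average over matched men. Set
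$$h=\sum_{j=k+1}^{N}\frac1j,\qquad \varepsilon_n=\frac{\ln\ln n}{(\ln n)^{1/4}}.$$

We use the following standard facts (Gusfield and Irving, 1989). Giving every woman the better, or every woman the worse, of her partners in two stable matchings yields a stable matching. Hence there are a women-best stable matching $\mu_W$ and a women-worst one $\mu_M$. If all women weakly prefer one stable matching to another, all men weakly prefer the other. The same men are unmatched in all stable matchings.

Deferred acceptance yields $\mu_W$ when women propose and $\mu_M$ when men propose, and the set of proposals does not depend on their order. In particular, adding men never makes a woman worse off in $\mu_M$.

Throughout, $n$ exceeds an absolute constant, and $C$ denotes absolute constants that may change from line to line. *With high probability* (w.h.p.) means with probability tending to 1 as $n\to\infty$.

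## 4 Ranks

**Example 1** (No surplus). Let $k=0$. If the men's first choices are distinct, then $R_M(\mu_M)=1$ and $\mathbb E R_W(\mu_M)=(n+1)/2$. If the men's lists are identical, then $R_M(\mu_M)=(n+1)/2$ and $\mathbb ER_W(\mu_M)=O(\ln n)$.

With any positive surplus, the women's average rank loses this dependence on the men's lists.

**Theorem 2** (Ranks against an Arbitrary Long Side). *For every $k\ge1$ and every fixed profile of complete lists for the men, with independent uniformly random lists for the women:*

1. $\displaystyle \mathbb E\max_{\mu\text{ stable}}\Bigl|R_W(\mu)-\frac{Nh}{n}\Bigr|\le C\varepsilon_n\frac{Nh}{n}.$
2. *For every $\delta>0$, with probability at least $1-C\varepsilon_n/\delta$, every stable matching satisfies*
$$R_M(\mu)\ge \frac{n}{(1+\delta)h}-k.$$

For $k=o(n)$, the bound in Part 2 is asymptotically attained by uniformly random lists for the men (Pittel, 2017, Theorem 1.5).

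**Remark 1.** None of the assumptions can simply be dropped. If the women's lists are identical, then $R_W=(n+1)/2$. If $k$ men may declare everyone unacceptable, we are back in Example 1. If the men's lists may depend on the women's, then promoting each man's stable partner to the top of his list gives $R_M=1$.

**Corollary 1** (Manipulation by All Men). *Let $k=1$ and $\delta>0$. Fix complete true lists for the men, and let them report any complete lists, chosen jointly but independently of the women's uniformly random lists. W.h.p., every matching that is stable for the reports gives the men a true average rank of at least $(1-\delta)n/(e\ln n)$.*

### 4.1 Proof Outline of Theorem 2

Let the women rank men by exponential scores, lower being better. Call the sum of the partners' scores the *mass* of a matching. The mass of $\mu_W$ has mean exactly $h$. We must show that $\mu_M$ has little more, and the hard case is $k=1$.

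Following the rejection chain of each woman separately gives a bound that is too large by logarithmic factors (Lemma 4). To remove them, we show that the expected number of stable matchings of mass at most $\sigma$ is $e^{O(\sigma\ln\sigma)}$ (Lemma 6). The reason is that a stable matching equals $\mu_W$ whenever a certain random graph is acyclic. This has probability $\det(I-P)$ for a matrix $P$ whose walk escapes quickly from sets of small mass, and a higher-order Cheeger inequality bounds this determinant from below.

We then split the increase from $\mu_W$ to $\mu_M$ by the size of the scores. At small scores, the expected increase is controlled by the number of rotations that the unmatched man blocks at exactly one woman. A birthday argument makes each such rotation so unlikely that a union bound over all stable matchings succeeds (Lemma 9).

Finally, a woman whose score grows from very small to large typically passes many stable partners on the way. Applying Lemma 4 at each of them cancels its logarithmic loss. This bounds the increase at large scores by the increase at small ones (Lemma 10).

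## 5 The Set of Stable Matchings

**Example 2** (No surplus). Let $k=0$, and split the market into groups of two men and two women. In each group, the men rank its two women first, in opposite orders. Each group independently has two stable arrangements with probability $1/4$, so w.h.p. there are $2^{\Omega(n)}$ stable matchings.

**Theorem 3** (Number of Stable Matchings). *Under the conditions of Theorem 2, w.h.p. there are at most $n^{C\ln\ln n}$ stable matchings.*

For uniformly random lists and $k=1$, the expected number is of order $n/\ln n$ (Pittel, 2017). Nevertheless, Theorem 3 cannot be improved to a polynomial bound.

**Theorem 4** (Tightness of Theorem 3). *Let $k=1$. There are a constant $c>0$ and profiles of complete lists for the men for which w.h.p. there are at least $n^{c\ln\ln n}$ stable matchings.*

We turn to uniqueness of partners. The following bound comes from the rejection-chain argument of Immorlica and Mahdian (2005).

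**Proposition 5.** *Under the conditions of Theorem 2, each woman has more than one stable partner with probability at most $1/(k+1)$.*

For uniformly random lists this probability vanishes even when $k=1$. For arbitrary lists of the men, a growing surplus is necessary.

**Theorem 6** (Multiple Stable Partners). *For every fixed $k\ge1$, there are a constant $c_k>0$ and profiles of complete lists for the men for which the expected number of women with more than one stable partner is at least $c_kn$ for all large $n$.*

## A Proofs

### A.1 Proof of Theorem 2

Generate the women's lists from independent $\mathrm{Exp}(1)$ *scores* $X_{wm}$, lower scores being preferred.

**Definition 2.** Let $\mu$ be a matching. The *cutoff* of $w$ is $x_w(\mu)=X_{w\mu(w)}$. A *suitor* of $w$ is a man who is unmatched or weakly prefers $w$ to his partner, and $r_w(\mu)\ge k+1$ is the number of her suitors. Her *runner-up* is her best suitor other than $\mu(w)$. Set
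$$s(\mu)=\sum_w x_w(\mu),\qquad \Phi(\mu)=\sum_w\frac1{r_w(\mu)},\qquad S=s(\mu_M).$$

A matching is stable exactly when each woman's partner is her best suitor. Therefore
$$\Pr[\mu\text{ stable}]=\prod_w\frac1{r_w(\mu)},\tag{1}$$
and given stability the $x_w(\mu)$ are independent exponentials of rates $r_w(\mu)$.

Write $\mu\le\nu$ if $x_w(\mu)\le x_w(\nu)$ for all $w$. For stable $\mu\le\nu$ we have $r_w(\mu)\ge r_w(\nu)$, and so $\Phi(\mu)\le\Phi(\nu)$.

**Lemma 1.** *Let $k\ge0$, let $\mu\le\nu$ be stable, and let $V$ be the set of women whose partners in them differ.*

1. *For $v\in V$, her runner-up $m$ in $\mu$ satisfies $X_{vm}\le x_v(\nu)$ and $\mu(m)\in V$.*
2. *For $v\in V$, there is a woman $w$ after $v$ on the list of $\nu(v)$ with $X_{w\nu(v)}<x_w(\nu)$, and the first such woman is in $V$.*
3. *Map each woman to the partner of her runner-up in $\mu$, where defined. Giving all women on any chosen cycles of this map their runners-up yields a stable matching.*

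*Proof.* (1) The man $\nu(v)$ is a suitor of $v$ in $\mu$, which gives the inequality. If $m$ had the same partner, or none, in both matchings, then $(v,m)$ would block $\nu$.

(2) The $\mu$-partner of $\nu(v)$ is such a woman. If the first one, $w$, were outside $V$, then $(w,\nu(v))$ would block $\mu$.

(3) Men only improve, so no woman gains a suitor. A woman on a chosen cycle loses her old partner as a suitor and receives the best of the others. ∎

We run women-proposing deferred acceptance in continuous time. One free woman at a time raises her cutoff at unit speed, proposing to each man whose score she reaches, until she is accepted. Let $x_V$ denote the current sum of the cutoffs in $V\subseteq W$.

**Lemma 2.**

1. *$s(\mu_W)$ has mean $h$ and variance $\sum_{j=k+1}^Nj^{-2}\le h^2/\ln n$.*
2. *For $y>0$, $\ \mathbb E\sum_w(x_w(\mu_W)-y)^+\le\ln(1+h/y)$.*
3. *Fix $V\subseteq W$ and $M'\subseteq M$. With probability at least $1-2e^{-2N^{0.2}}$, at all times the number of men in $M'$ with no proposal from $V$ is within $N^{0.6}$ of $|M'|e^{-x_V}$.*

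*Proof.* While a woman of $V$ moves, each man with no proposal from $V$ receives one at rate 1, independently of the others. So the values of $x_V$ at which the men first hear from $V$ may be taken to be independent $\mathrm{Exp}(1)$ variables. The empirical distribution function of $m$ independent samples deviates from the true one by more than $t$ with probability at most $2e^{-2mt^2}$ (Massart, 1990). This gives Part 3.

Part 1 follows by taking $V=W$, since the run ends when $n$ men have had proposals. The inequality uses $(k+1)h\ge\ln n$.

For Part 2, first let free women pause on reaching cutoff $y$. When no one can move, some number $j\le s(\mu_W)/y$ of women are paused, and $k+j$ men have had no proposal. The expected remaining time is $\sum_{i=k+1}^{k+j}1/i\le\ln(1+j)$. Apply Jensen's inequality. ∎

Next, fix a woman $w$ and let the men propose one at a time. After $\mu_M$ is reached, let $w$ reject her partner and all later proposers, and continue until the run ends again. Let $A=r_w(\mu_M)$ and $B$ be the numbers of proposals she has received at the two ends.

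Let $Z_1,Z_2,\dots$ be her proposers' scores in order, continued past $B$ by independent exponentials, and put $Y_j=\min_{i\le j}Z_i$. Let $J$ consist of $A$ and all $j\in(A,B]$ with $Z_j<Y_{j-1}$.

**Lemma 3.**

1. *The scores of $w$'s stable partners are the $Y_j$ with $j\in J$. For each $j\in J$, some stable matching has $x_w=Y_j$ and $r_w=j$.*
2. *The $Z_j$ are independent $\mathrm{Exp}(1)$ variables, independent of $B$. Given $A=j$, or given $j\in J$, the variable $Y_j$ is exponential of rate $j$.*
3. *$\mathbb E[S\mid\mu_M]=\Phi(\mu_M)$.*

*Proof.* At the $j$-th proposal, where $A<j\in J$, match $w$ with the proposer. Every woman then holds her best suitor, so the matching is stable.

Conversely, let $\nu$ be stable with $\nu(w)\neq\mu_M(w)$. Until $\nu(w)$ proposes to $w$, no man is rejected by his $\nu$-partner, since the first such rejection would exhibit a pair blocking $\nu$. So the run continues until he proposes. All earlier proposers to $w$ are her suitors in $\nu$, so his score is a new minimum.

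Now condition on the other women's scores, which determine $B$. Each proposal to $w$ reveals a fresh score. The events $\{A=j\}$, $\{j\in J\}$, and $\{\mu_M=\mu\}$ for $r_w(\mu)=j$ depend only on the relative order of $Z_1,\dots,Z_j$. This order is independent of $Y_j$, which proves Parts 2 and 3. ∎

For a matching $\mu$, let $\mathcal G_\mu$ be generated by the variables $\min(X_{wm},x_w(\mu))$. It determines whether $\mu$ is stable and which stable matchings lie below $\mu$. Given $\mathcal G_\mu$, the scores above the cutoffs exceed them by independent $\mathrm{Exp}(1)$ amounts. Put $\psi(r)=(1+\ln r)/r$, which is decreasing for $r\ge1$.

**Lemma 4.** *On the event that $\mu$ is stable, for every woman $w$,*
$$\mathbb E[x_w(\mu_M)-x_w(\mu)\mid\mathcal G_\mu]\le \frac Ck\,\psi(r_w(\mu)),\qquad \Pr[\mu_M(w)\ne\mu(w)\mid\mathcal G_\mu]\le\frac1{k+1}.$$

*Proof.* Starting from $\mu$, perform *rounds*. In a round, $w$'s partner $m$ frees her and thereafter refuses every woman whom he does not prefer to her. Proposals proceed in continuous time as above. The round *succeeds* when $m$ accepts someone. The matching is then stable, and a new round begins. The process *stops* when a man unmatched in $\mu$ receives a proposal.

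Suppose that a round begins with $w$ not matched to $\mu_M(w)$. Then no woman is rejected by her $\mu_M$-partner during the round: at the first such rejection, that man and the woman he prefers would block $\mu_M$. The cutoffs therefore stay at most those of $\mu_M$, and the round succeeds. Hence $x_w(\mu_M)-x_w(\mu)$ is the time that $w$ spends free in successful rounds.

The process stops at rate $k$, and a round succeeds at rate at most 1. This proves the second inequality.

Let $j$ count the suitors of $w$ in $\mu$, other than $\mu(w)$, who have had no proposal since the process began. Initially $j=d:=r_w(\mu)-1$. When $w$ is free, she reaches each of these men at rate 1, and is accepted or stops the process. When she is held, the $j-k$ matched ones receive proposals at rate at most 1 each. She is then freed at rate at most 2, through a proposal to her holder or to $m$.

Let $f(j)=\frac2j\sum_{i\le j}\frac1i$ if $k=1$, and $f(j)=\frac2{(k-1)j}$ otherwise. Then $f$ is nonincreasing and
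$$jf(j)\ge(j-k)f(j-1)+2/j\qquad(j\ge k).$$
Consider the potential $f(j)+\mathbf 1[w\text{ free}]/j$, set to zero on stopping. When $w$ is held, its drift is at most $(j-k)f(j-1)-jf(j)+2/j\le0$. When she is free, its drift is at most $(j-k)f(j-1)-jf(j)-1\le-1$. So her expected free time is at most $f(d)+1/d$.

Her first free spell has mean $1/d$, and it counts only if the first round succeeds. Given that spell, this has probability at most $1/(k+1)$. The required expectation is thus at most $f(d)+1/((k+1)d)$. ∎

**Corollary 2.** *For every woman and every measurable $g\ge0$,*
$$\mathbb E\sum_{j\in J}g(Y_j)(Y_A-Y_j)\le\frac Ck\,\mathbb E\sum_{j\in J}g(Y_j)\psi(j),\tag{2}$$
$$\mathbb E\bigl[g(Y_B)(Y_A-Y_B)\bigr]\le\frac Ck\,\mathbb E\Bigl[g(Y_B)\frac{(1+\ln B)^2}{B}\Bigr].\tag{3}$$

*Proof.* The event that $\mu$ is the least stable matching containing $(w,\mu(w))$ lies in $\mathcal G_\mu$. Apply Lemma 4 on this event and sum over $\mu$. By Lemma 3, the least stable matching with $x_w=Y_j$ has $r_w\ge j$. This gives (2).

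For (3), use the event $\mu=\mu_W$ instead. Here $r_w(\mu_W)$ is at least the index of the minimum of $Z_1,\dots,Z_B$, which is uniform given $B$ and $Y_B$. ∎

We now count stable matchings. We use the higher-order Cheeger inequality of Lee, Oveis Gharan and Trevisan (2014, Theorem 1.1, in its weighted form). If $\lambda_j$ is the $j$-th smallest eigenvalue of the normalized Laplacian of a weighted graph, then there are $j$ disjoint nonempty vertex sets, each of expansion at most $Cj^2\sqrt{\lambda_j}$. The expansion of a set is the weight leaving it divided by its total degree.

**Lemma 5.** *Let $x_w\ge0$ have sum at most $\sigma$, where $\sigma\ge3$. Let $P$ be a nonnegative $W\times W$ matrix with zero diagonal such that $\sum_{w\in V}P(v,w)\le1-e^{-x_V}$ for all $v$ and $V$. Then $\det(I-P)\ge e^{-C\sigma\ln\sigma}$.*

*Proof.* The row vector $\pi=\mathbf 1^{\top}(I-P)^{-1}$ is positive and satisfies $\pi P\le\pi$. In $L^2(\pi)$, let $Q=(P+P^*)/2$, and let $\gamma_1\le\gamma_2\le\cdots$ be the eigenvalues of $I-Q$.

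By Cauchy–Schwarz, $\|Pf\|^2\le(1-e^{-\sigma})\|f\|^2$, so $\gamma_1\ge e^{-\sigma}/2$. Adding a real skew-adjoint matrix to a positive definite one cannot decrease the determinant. Hence $\det(I-P)\ge\prod_j\gamma_j$.

Since $P(v,w)\le x_w$,
$$\sum_j(1-\gamma_j)^2\le\sum_{v,w}\frac{\pi_v}{\pi_w}P(v,w)^2\le\sum_wx_w\frac{(\pi P)_w}{\pi_w}\le\sigma.$$
So at most $4\sigma$ eigenvalues are below $1/2$. The others have product at least $e^{-\sigma}$, because $\operatorname{tr}Q=0$ and $\ln(1-q)\ge-q-q^2$ for $q\le1/2$.

Form a graph on $W$ with edge weights $(\pi_vP(v,w)+\pi_wP(w,v))/2$. Add one vertex, joined to each $v$ by the weight that brings the degree of $v$ up to $\pi_v$. By interlacing, $\lambda_j\le\gamma_j$. Each $V\subseteq W$ has expansion at least $e^{-x_V}$.

Among any $j\ge2$ disjoint sets, one avoids the added vertex and has $x_V\le\sigma/(j-1)$. The Cheeger inequality therefore gives $\gamma_j\ge e^{-2\sigma/(j-1)}/(Cj^4)$. Multiplying these bounds for $j\le4\sigma$ completes the proof. ∎

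**Lemma 6.** *Let $\sigma\ge3$ and $F\ge0$. The expected number of stable matchings*

1. *with $s(\mu)\le\sigma$ is at most $e^{C\sigma\ln\sigma}$;*
2. *with $\Phi(\mu)\le\sigma$ is at most $e^{C\sigma\ln\sigma}$;*
3. *with $s(\mu)\le\sigma$ and $\Phi(\mu)\ge F$ is at most $e^{C\sigma\ln\sigma-F/3}$.*

*Proof.* Condition on the stability of $\mu$ and on its cutoffs. Draw an arrow from each $v$ to the first woman $w$ after $v$ on the list of $\mu(v)$ with $X_{w\mu(v)}<x_w(\mu)$, if there is one. These scores play no part in the stability of $\mu$. So the arrows are independent, and their transition matrix $P$ satisfies the hypothesis of Lemma 5 when $s(\mu)\le\sigma$.

Inclusion–exclusion over families of disjoint cycles shows that the arrows are acyclic with probability $\det(I-P)$. In that case $\mu=\mu_W$, by Lemma 1(2). Thus
$$1=\sum_\mu\Pr[\mu=\mu_W]\ge e^{-C\sigma\ln\sigma}\sum_\mu\Pr[\mu\text{ stable},\ s(\mu)\le\sigma].$$
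This is Part 1. Part 2 follows by Markov's inequality, since $\mathbb E[s(\mu)\mid\mu\text{ stable}]=\Phi(\mu)$.

For Part 3 we may assume $F\ge3\sigma$. Fix $\mu$ with $\Phi(\mu)\ge F$, and choose $\theta\ge0$ with $\sum_w1/(r_w+\theta)=3\sigma$. Then $\theta\sigma\ge F/3-\sigma$. Independent exponentials of rates $r_w+\theta$ have sum in $[2\sigma,4\sigma]$ with probability at least $1/2$, by Chebyshev's inequality. Relative to their law, the conditional law of the cutoffs has density proportional to $e^{\theta s}$. Therefore
$$\Pr[s(\mu)\le\sigma\mid\mu\text{ stable}]\le2e^{-\theta\sigma}\Pr[s(\mu)\le4\sigma\mid\mu\text{ stable}].$$
Now apply Part 1 with $4\sigma$. ∎

In Lemmas 7–10 we take $k=1$. For a man $u$, let $\mathcal L_u$ be the lattice of stable matchings of the market without him. The stable matchings that leave $u$ unmatched are the $\mu\in\mathcal L_u$ with $x_w(\mu)<X_{wu}$ for all $w$.

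**Lemma 7.** *For $k=1$, $\ \mathbb ES^2\le C\ln^6n$.*

*Proof.* Call a stable matching *principal* if it is the least one containing one of its pairs. Such a matching is also principal in the relevant $\mathcal L_u$, which has at most $n^2$ principal elements. Given $\mathcal L_u$ and its cutoffs, an element $\mu$ is stable in the full market with probability $e^{-s(\mu)}$. So some principal stable matching has $s(\mu)>t$ with probability at most $Nn^2e^{-t}$.

Take $t=10\ln n$ and apply Lemma 6(3). With probability $1-O(n^{-7})$, all principal stable matchings have $\Phi\le\ln^2n$, and always $\Phi\le n$. Hence the maximum $R$ of $s(\mu)+C\Phi(\mu)\ln n$ over them satisfies $\mathbb ER^2\le C\ln^6n$.

Write $x_w(\mu_M)$ as the sum of the increments between $w$'s successive stable scores, starting from zero. If $\mu$ is the least stable matching containing $(w,m)$, the increment ending at $X_{wm}$ is $\mathcal G_\mu$-measurable, because her lower stable scores occur in stable matchings below $\mu$. By Lemma 4, $\mathbb E[S\mid\mathcal G_\mu]\le s(\mu)+C\Phi(\mu)\ln n$.

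Summing over increments and women gives $\mathbb ES^2\le\mathbb E[SR]$. By Cauchy–Schwarz, $\mathbb ES^2\le\mathbb ER^2$. ∎

**Lemma 8.** *Let $\Gamma(v)\subseteq W\setminus\{v\}$ and $d_v\ge\max(1,|\Gamma(v)|)$, with $\sum_v1/d_v\le F$ and $F\ge1$. Each $v$ independently draws at most one arrow, pointing to each member of $\Gamma(v)$ with probability $1/d_v$. Let $c_w$ be the probability that $w$ lies on a cycle. For $0<y\le1$,*
$$\sum_w\min(y,1/d_w)\,c_w\le CF^2\sqrt y\,\ln^2n.$$

*Proof.* Let $P$ be the transition matrix, $\varphi(w)=\min(y,1/d_w)$, and $L=5\ln n$. Follow the arrows $v_0,v_1,\dots$ from a fixed vertex until a vertex repeats or has no arrow. Put $p_t=P(v_t,\cdot)$ and $q_t=\sum_{i<t}p_i$, and let $q$ be the sum of the $p_t$ over the distinct vertices visited.

Suppose that adapted variables $\xi_t\in[0,1]$ have conditional means $m_t$. Then $\exp(\sum\xi_t-2\sum m_t)$ and $\exp(\frac12\sum m_t-\sum\xi_t)$ are supermartingales. So with probability at least $1-2e^{-L}$, all partial sums satisfy
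$$\tfrac12\sum m_t-L\le\sum\xi_t\le2\sum m_t+L.$$
Apply this to the indicator that $v_{t+1}\in\Gamma(v)$, for each $v$; to the indicator that $v_{t+1}$ is a repeat; and to $\varphi(v_{t+1})/y$. With probability $1-O(n^{-3})$, all these bounds hold for all starting vertices.

On this event, the conditional probability of a repeat at step $t$ is at least $\frac12\langle q_t,p_t\rangle-L/d_{v_t}$. These probabilities sum to at most $2(L+1)$, since there is at most one repeat. Thus
$$\|q\|_2^2=2\sum_t\langle q_t,p_t\rangle+\sum_t\|p_t\|_2^2\le CLF.$$
As $\|\varphi\|_2^2\le yF$, the sum of $\varphi$ along the path is at most $y+2\|q\|_2\|\varphi\|_2+yL\le CLF\sqrt y$. In particular this holds for every cycle.

For $\ell\ge2$, Schur's inequality gives $\operatorname{tr}P^\ell\le\sum_{v,w}P(v,w)^2\le F$. So the expected number of cycles is at most $\sum_{\ell=2}^nF/\ell\le F\ln n$. The exceptional event contributes $O(n^{-3})\cdot ny$. ∎

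Set $a=(\ln n)^{1/4}$, $y=e^{-a/2}$ and $\eta=e^{-a}$. The increase at small scores is
$$\Delta=\sum_w\bigl(\min(x_w(\mu_M),y)-\min(x_w(\mu_W),y)\bigr).$$

**Lemma 9.** *For $k=1$, $\ \mathbb E\Delta\le C\varepsilon_n\,\mathbb ES$.*

*Proof.* Let $F_0=\ln^{10}n$. By Lemmas 3(3) and 7, the event $\Phi(\mu_M)>F_0$ contributes at most $\mathbb ES^2/F_0=o(1)$.

Let $\mu$ be stable with unmatched man $u$. In the market without $u$, map each woman to the partner of her runner-up. Call a cycle of this map *blocked* if exactly one woman $w$ on it prefers $u$ to that runner-up, and $X_{wu}\le y$. Let $K(\mu)$ be the number of blocked cycles.

*Blocked cycles are few.* Condition on the stability of $\mu$, and put $d_v=r_v(\mu)-1$. For a given cycle to be blocked at $w$, each other woman $v$ on it must have a specified runner-up in the full market. This has probability $1/d_v$. The requirement on $w$ has probability at most $\min(y,1/d_w)/(d_w-1)$.

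Apply Lemma 8, with $\Gamma(v)$ the other women whose partners are suitors of $v$. If $\Phi(\mu)\le F_0$, the expected number of blocked cycles is at most $CF_0^2\sqrt y\ln^2n\le e^{-a/5}$. Coexisting cycles are disjoint, and disjoint cycles depend on independent scores. Hence $\Pr[K(\mu)\ge j\mid\mu\text{ stable}]\le e^{-aj/5}$.

Combine this with Lemma 6(2) for each integer $3\le\sigma\le F_0+1$. With probability at least $1-1/n$, every stable $\mu$ with $\Phi(\mu)\le F_0$ has $K(\mu)\le C\varepsilon_n(\Phi(\mu)+\ln n)$. Since $K\le n$ and $\mathbb E\Phi(\mu_M)=\mathbb ES\ge h$,
$$\mathbb E[K(\mu_M);\ \Phi(\mu_M)\le F_0]\le C\varepsilon_n\mathbb ES.\tag{4}$$

*Blocked cycles account for $\Delta$.* Fix $u$ and $w$, and condition on all scores except $X_{wu}$. Consider the $\mu\in\mathcal L_u$ with $x_v(\mu)<X_{vu}$ for all $v\ne w$. If there are none, $u$ is matched. Otherwise they form a lattice, with least element $\mu^-$ and greatest element $\mu^+$. Put $\alpha=x_w(\mu^-)$ and $\beta=x_w(\mu^+)$.

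The man $u$ is unmatched exactly when $X_{wu}>\alpha$, and then $\mu_W=\mu^-$. Let $\mu^t$ be the value of $\mu_M$ when $X_{wu}=t>\alpha$. It is the greatest element of this lattice with $x_w<t$.

If $u$ is unmatched and $\alpha<t<x_w(\mu_M)$, then $t<\beta$, $t<X_{wu}$ and $\mu^t\le\mu_M$. So $w$'s term in $\Delta$, restricted to the event that $u$ is unmatched and $\Phi(\mu_M)\le F_0$, has conditional expectation at most
$$\int\mathbf 1[\alpha<t<\min(\beta,y)]\ \mathbf 1[\Phi(\mu^t)\le F_0]\ \Pr[X_{wu}>t]\,dt.$$
But $\Pr[X_{wu}>t]=e^{-t}$ is also the density of $X_{wu}$. The integral is therefore the conditional probability that $u$ is unmatched, $X_{wu}<\min(\beta,y)$, and $\Phi(\mu_M)\le F_0$.

On that event $\mu_M<\mu^+$. By Lemma 1(1) and 1(3), applied in $\mathcal L_u$, some cycle turns $\mu_M$ into a matching $\nu\in\mathcal L_u$ with $\mu_M<\nu\le\mu^+$. This $\nu$ is unstable in the full market, and only $(w,u)$ can block it. So the cycle is blocked at $w$. Summing over $u$ and $w$ bounds $\mathbb E[\Delta;\Phi(\mu_M)\le F_0]$ by the left side of (4). ∎

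**Lemma 10.** *For $k=1$, $\ \mathbb E\sum_w(x_w(\mu_M)-\eta)^+\le C\bigl(\mathbb E\Delta+a^3+\eta^{1/4}\,\mathbb ES\bigr)$.*

*Proof.* Fix $w$. The successive minima of $Z_{A+1},Z_{A+2},\dots$ are independent of $Y_A$. They form a Poisson process with mean measure $d\ln(1-e^{-t})$ (Resnick, 1987, Section 4.1). The number of them in $I=[\eta^2,\eta]$ has mean at least $a-1$, so it is at least $a/2$ with probability at least $1/2$.

If $Y_A>\eta$ and $Y_B<\eta^2$, all these minima in $I$ are stable scores. Consequently,
$$\tfrac12\mathbb E(Y_A-\eta)^+\le\frac2a\,\mathbb E\sum_{j\in J}\mathbf 1[Y_j\in I](Y_A-Y_j)+\mathbb E[Y_A;\ Y_B\ge\eta^2].\tag{5}$$

By (3), the last term is at most
$$\mathbb E\Bigl[e^{-\eta^2B}\Bigl(\eta^2+\frac{C(1+\ln B)^2}B\Bigr)\Bigr]\le Ca^2\,\mathbb E\frac{e^{-\eta^2B/2}}B=Ca^2\,\mathbb E(Y_B-\eta^2/2)^+.$$
Summed over women, this is at most $Ca^3$, by Lemma 2(2).

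By (2) and Lemma 3(2), the first term on the right of (5) is at most
$$\frac Ca\,\mathbb E\sum_{j\in J}(1+\ln j)\int_Ie^{-tj}\,dt\le C\,\mathbb E\sum_{j\in J}e^{-\eta^2j/2}\min(\eta,1/j).$$
Here we used $(1+\ln j)e^{-\eta^2j/2}\le Ca$. Given $A$, each $j>A$ is in $J$ with probability at most $1/j$. Also $\min(\eta,1/j)\le\sqrt{\eta/j}$. So the last expression is at most
$$C\,\mathbb E\Bigl[e^{-\eta^2A/2}\min\bigl(1/A,\sqrt{\eta/A}\bigr)\Bigr]\le C\,\mathbb E\Bigl[\frac{\eta^{1/4}}A+\int_{\eta^2/2}^ye^{-tA}\,dt\Bigr],$$
where the two terms cover the cases $A\le1/y$ and $A>1/y$.

Now $\mathbb E[1/A]=\mathbb EY_A$ and $\mathbb Ee^{-tA}=\Pr[Y_A>t]$. Summed over women, the first term gives $\eta^{1/4}\mathbb ES$. The integral gives at most $\mathbb E\Delta+\mathbb E\sum_w(x_w(\mu_W)-\eta^2/2)^+\le\mathbb E\Delta+Ca$. ∎

*Proof of Theorem 2.* We first show that for all $k\ge1$,
$$\mathbb ES\le(1+C\varepsilon_n)h.\tag{6}$$

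- For $k=1$, we have $S\le s(\mu_W)+\Delta+\sum_w(x_w(\mu_M)-\eta)^+$. Lemmas 9 and 10 give $\mathbb ES\le h+C\varepsilon_n\mathbb ES+Ca^3$, which implies (6).
- For $1<k<\ln^3n$, delete $k-1$ men. This can only increase $S$, and it increases $h$ by at most $3\ln\ln n$.
- For $k\ge\ln^3n$, inequality (3) gives $\mathbb ES-h\le Ch(1+\ln N)^2/k\le Ch/\ln n$.

The men who have not proposed to $w$ have fresh scores. So her expected ranks in $\mu_M$ and $\mu_W$ are $\mathbb E\frac{N+1}{A+1}$ and $\mathbb E\frac{N+1}{B+1}$, respectively. The former sum over women to at most $(N+1)\mathbb ES$.

For the latter, $\sum_w\mathbb E\frac1{B+1}\ge(1-C\varepsilon_n)h$. When $k\ge\ln^3n$, this holds because $B\ge k$. Otherwise, use $\mathbb E\frac1{B+1}=\mathbb E(1-e^{-Y_B})$, the inequality $1-e^{-x}\ge x-x/h-(x-1/h)^+$, and Lemma 2(2). Hence both $nR_W(\mu_M)$ and $nR_W(\mu_W)$ have mean $(1+O(\varepsilon_n))Nh$.

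Generate the women's proposals by uniform draws from $M$, ignoring a woman's repeated draws. Then $nR_W(\mu_W)\le T$, where $T$ is the number of draws needed to see $n$ distinct men. This variable has mean $Nh$ and variance at most $N^2h^2/\ln n$. For every stable $\mu$,
$$|nR_W(\mu)-Nh|\le n\bigl(R_W(\mu_M)-R_W(\mu_W)\bigr)+\bigl(T-nR_W(\mu_W)\bigr)+|T-Nh|.$$
Taking expectations proves Part 1.

For Part 2, counting suitors and applying Cauchy–Schwarz gives
$$n\bigl(R_M(\mu)+k\bigr)=\sum_wr_w(\mu)\ge\frac{n^2}{\Phi(\mu)}\ge\frac{n^2}{\Phi(\mu_M)}.$$
By Lemma 3(3), Lemma 2(1) and (6),
$$\mathbb E|\Phi(\mu_M)-h|\le\mathbb E|S-h|\le C\varepsilon_nh.\tag{7}$$
Markov's inequality completes the proof. ∎

### A.2 Proof of Corollary 1

We may assume $\delta<1$. Condition on the reports. By (7), w.h.p. every stable matching has $\Phi\le(1+\delta)\ln n$. By (1) and the AM–GM inequality, a matching with this property is stable with probability at most $((1+\delta)\ln n/n)^n$.

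A matching is determined by its unmatched man and the true ranks of the others. So at most $N\binom{\lfloor nR\rfloor}n\le N(eR)^n$ matchings have true average rank at most $R$. For $R=(1-\delta)n/(e\ln n)$, the union bound is $N(1-\delta^2)^n=o(1)$. ∎

### A.3 Proofs of the Results from Section 5

*Proof of Theorem 3.* By (7), w.h.p. every stable matching has $s(\mu)\le2\ln n$. Apply Lemma 6(1) and Markov's inequality. ∎

*Proof of Theorem 4.* Let $g=\lfloor\frac12\log_2\ln n\rfloor$, $K=2^g$ and $b=\lceil n^{0.9}\rceil$. Split the men as evenly as possible into blocks $M_t$, indexed by the $K$ leaves of a complete binary tree. Choose disjoint blocks of women with $|W_t|=|M_t|-b$. For a node $T$, let $M_T$ and $W_T$ be the unions of the blocks below it.

A man in $M_t$ lists the blocks of women by nondecreasing tree distance from $t$, and then the remaining women. He orders each block by independent uniform values. It suffices to prove the claim for these random lists, since averaging then yields a fixed profile. We may also delete the remaining women: every stable matching without them extends by matching them stably with the leftover men.

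*The cutoffs.* Let the women propose, with outcome $\mu$. Let $x_T$ be the total cutoff of $W_T$. Let $\ell_T\ge b$ count the men of $M_T$ not matched in $W_T$, who are exactly those with no proposal from $W_T$. By Lemma 2(3), w.h.p. $\ell_T=(1+o(1))|M_T|e^{-x_T}$ for all $T$. At the root, this gives total mass $\sigma=(0.1+o(1))\ln n$. Also, w.h.p. at most $n\ln^2n$ proposals are made.

The number $\ell_T$ equals $|M_T|-|W_T|$ plus the number of outsiders matched in $W_T$. So if $T$ has children $T'$ and $T''$, then $\ell_{T'}\le\ell_{T''}+\ell_T$. This gives $|x_{T'}-x_{T''}|\le\ln4$. By induction, $|x_T-\sigma/2^j|\le\ln4$ at depth $j$. Thus $\ell_T$ is within a factor 5 of $2^{-j}Ne^{-\sigma/2^j}$.

*The cycles.* Condition on such a run, revealing a man's value for a woman only when she proposes to him. A man $m$ to whom $w\in W_t$ has not proposed is her suitor with a probability $p_{tm}$ that depends only on $t$ and $m$. These events are independent across pairs. We have
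$$a_t:=\sum_mp_{tm}\ge\ell_t\ge Ne^{-\sigma/K}/(5K)=n^{1-o(1)}.$$
The women's runners-up are independent. By Jensen's inequality, that of $w$ is a given such $m$ with probability at least $p_{tm}/(1+a_t)$.

Put $Q(w,v)=p_{t\mu(v)}/(1+a_t)$ for $w\in W_t$. Its row sums are at most $1-b/(N+1)$, and all entries of its positive powers are at most some $q=n^{-1+o(1)}$. Let $\bar Q(t,t')=\sum_{v\in W_{t'}}Q(w,v)$, so that $\operatorname{tr}Q^i=\operatorname{tr}\bar Q^i$.

Let $\Lambda$ be the expected number of cycles of the map in Lemma 1(3). Closed walks of length $i\ge2$ that repeat a vertex or use an earlier proposal have total $Q$-weight at most $Ci^2q^2n\ln^2n$. Hence
$$\Lambda\ge\sum_{2\le i\le n^{0.2}}\frac{\operatorname{tr}\bar Q^i}i-o(1)\ge-\ln\det(I-\bar Q)-K-o(1),$$
where the row-sum bound controls the terms with $i>n^{0.2}$.

*The determinant.* Let $t$ lie below a node $T$ of depth $j$. A man with $p_{tm}>0$ who is not matched in $W_T$ is counted in $\ell_{T^*}$, where $T^*$ is his own node of depth $j$. So the entries of row $t$ of $\bar Q$ below $T$ sum to at least $1-\delta_j$, where
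$$\delta_j=30K\,e^{\sigma/K-\sigma/2^j}.$$
As this holds for all nodes of depth $j$, every entry of $(I-\bar Q)\mathbf 1_T$ has absolute value at most $\delta_j$.

Use the orthonormal basis consisting of the normalized constant vector and the normalized vectors $\mathbf 1_{T'}-\mathbf 1_{T''}$ for siblings $T',T''$. There are $2^{j-1}$ sibling pairs at depth $j$. Hadamard's inequality gives
$$-\ln\det(I-\bar Q)\ge-\sum_{j=1}^g2^{j-1}\ln(2\sqrt K\delta_j)\ge\frac{g\sigma}2-\sigma-CK\ln K.$$
Thus $\Lambda=\Omega(\ln n\ln\ln n)$.

Two distinct cycles are either independent or incompatible, so the number of cycles has variance at most $\Lambda$. W.h.p. there are at least $\Lambda/2$ cycles. By Lemma 1(3), each subset of them yields a different stable matching. ∎

*Proof of Proposition 5.* Apply the second inequality of Lemma 4 on the event $\mu=\mu_W$. ∎

*Proof of Theorem 6.* Let $L=\lfloor h\rfloor-c_0$, for a large constant $c_0$. For $2\le j\le L$, take $N_j=\lfloor N/(2j^2)\rfloor$ men of *type* $j$ and a block $W_j$ of $\lfloor(1-1/e)N_j\rfloor$ women. The remaining men, at least $N/2$ of them, have type 1, and the remaining women form $W_1$. A man of type $j$ lists $W_j$ first and then the other blocks in increasing order. Orders within blocks are arbitrary.

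Let $x_j$ be the current total cutoff of $W_j$. Run women-proposing deferred acceptance, followed by one round from Lemma 4 started by a fixed man $m$ of type 1, if he is matched. Lemma 2(3) applies to this extended run, with the same proof.

A man of type $j\ge2$ who has heard from $W_j$ holds a woman of $W_j$. So w.h.p., at all times,
$$x_j\le1+O(n^{-1/3})\qquad(2\le j\le L).\tag{8}$$
In $\mu_W$, each woman of $W_j$ is held by a man of type $j$ or by a man who has not heard from $W_1,\dots,W_{j-1}$. So w.h.p., in $\mu_W$,
$$x_j\ge1-9j^2e^{-(x_1+\dots+x_{j-1})}-O(n^{-1/3})\qquad(2\le j\le L).\tag{9}$$

By Lemma 2(1), $|s(\mu_W)-h|\le2$ with probability at least $3/4$. Then (8) gives $x_1\ge c_0-2$. For large $c_0$, induction in (9) gives $x_j\ge1/2$ for all $j\ge2$, and hence
$$\sum_{j\ge2}x_j\ge L-\tfrac32.\tag{10}$$
Thus $x_1\le c_0+5$, and by Lemma 2(3), $\Omega(n)$ matched men of type 1 have not heard from $W_1$. Let $E_m$ be the event that $m$ is such a man and (10) holds in $\mu_W$. We have shown that $\sum_m\Pr[E_m]=\Omega(n)$.

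On $E_m$, consider the round started by $m$. With probability at least $e^{-2k}$, it succeeds or lasts two units of time. By (8) and (10), the blocks $W_2,\dots,W_L$ use at most one unit. So if the round lasts two units, women of $W_1$ move for at least one.

Whenever a woman of $W_1$ moves, $m$ receives an acceptable proposal at rate 1. The probability of success is therefore at least the expected time for which women of $W_1$ move. It follows that
$$2\Pr[E_m\text{ and success}]\ge e^{-2k}\Pr[E_m]-o(1),$$
uniformly in $m$. Success gives the woman $\mu_W(m)$ a second stable partner. Summing over $m$ completes the proof. ∎
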